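\documentclass[letterpaper, 10 pt, conference]{IEEEconf}
\usepackage{amsthm, amssymb, amsmath}

\title{\LARGE \bf Stability Notions as Target Systems:\\ The Scope of Lyapunov Morphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\subsect}[1]{\vspace{0.5em}\noindent\textbf{#1.}}
\newcommand{\define}[1]{{\bf \boldmath{#1}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{construction}[thm]{Construction}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\maps}{\colon}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\Sys}{\mathcal S}
\newcommand{\PP}{\mathbf P}
\newcommand{\len}{\operatorname{len}}
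\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ini}{^{\mathrm{in}}}
\newcommand{\fin}{^{\mathrm{fin}}}

\begin{document}
\maketitle

\begin{abstract}
Moeller and Ames view a Lyapunov function as a morphism into a target system, whose choice selects the notion of stability. We determine which notions arise in this way, for compact well-posed hybrid systems, continuous morphisms, and notions that depend only on output signals. Such a notion is equivalent to the existence of a morphism into one target with Polish state space if and only if it is uniform, that is, given by a closed estimate that is monotone in a comparison function. The target can then be built from countably many cooperative linear systems and a constant parameter, and the Lyapunov functions can be taken polynomial. Infinite dimension cannot be avoided: for each $n\ge2$ there is a set-valued hybrid system in $\R^n$ whose Lyapunov stability is not certified by $n-1$ continuous functions, whatever the target. Uniform Zeno stability has a target, while two other natural forms of Zeno stability have none.
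\end{abstract}

\section{Introduction}

A converse Lyapunov theorem says that a stability property can always be proved by Lyapunov's method. Such theorems are known for asymptotic stability \cite{Kellett, CTG}, input-to-state stability \cite{SW}, uniform Zeno stability \cite{GT}, robust reach-avoid-stay specifications \cite{MengLiu}, and a class of rate estimates \cite{JagtPeet}. They have been found one property or one family at a time. Their history suggests that some uniformity is always needed \cite{Kellett}. To turn this observation into a theorem, one must first say what a Lyapunov characterization of an arbitrary property is.

Moeller and Ames \cite{MA}, building on \cite{CLT1, CLT2}, supply the idea for such a definition. They treat a Lyapunov function as a morphism into a simple target system $\sigma$, and by varying $\sigma$ they obtain sufficient conditions for Lyapunov, asymptotic, exponential, and Zeno stability of hybrid systems. This raises two questions. Which notions are \emph{equivalent} to the existence of a morphism into some target? Can the target always be simple? The categorical converse theorems of \cite{CLT1, CLT2, MJ} concern stability of an equilibrium and do not in general give a continuous function. Ohlmann's description of positional game objectives by ordered universal graphs \cite{Ohlmann} answers a related discrete question, in which topology plays no part.

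We answer both questions for compact hybrid systems satisfying the basic conditions of \cite{GST}, for continuous morphisms, and for notions that depend only on the output signals of a system. A target may be any system on a Polish space whose flows and jumps are given by closed, or more generally $G_\delta$, conditions.

\subsect{Contributions} The main result is that a notion has a target if and only if it is uniform, and that in this case a countable family of linear comparison systems with polynomial Lyapunov functions suffices (Thm.~\ref{thm:main}). For properties imposed on each execution separately, we show that any necessary and sufficient criterion with Borel-checkable certificates can be put in this form (Thm.~\ref{thm:borel}). These are existence results, and the target they produce is infinite-dimensional. We prove that this is unavoidable already for Lyapunov stability, where a set-valued system in $\R^n$ can require $n$ continuous Lyapunov functions (Thm.~\ref{thm:dimension}). Finally, we decide which of three forms of Zeno stability have a target (Thm.~\ref{thm:zeno}).

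\section{Systems and Targets}

This section fixes the meaning of system, target, and stability notion. We write $\N=\{1,2,\dots\}$. Vectors and sequences are ordered entrywise, and $\beta|k$ denotes the first $k$ entries of $\beta\in\N^\N$. A space is Polish if it is separable and completely metrizable. The Cantor set is $C\subseteq[0,1]$. We use three standard facts \cite{Kechris}: a subset of a Polish space is Polish if and only if it is $G_\delta$; every nonempty compact metric space is a continuous image of $C$; and every nonempty projection of a Borel subset of a product of two Polish spaces is a continuous image of $\N^\N$.

\subsect{Hybrid Systems}
Fix an output dimension $p$.

\begin{defn}
A \define{path} in a metric space is a continuous map on an interval $[0,T]$, where $T\ge0$ is its duration. We extend paths to $\R$ by constants. An \define{arc} is a finite sequence $\xi=(\xi_0,\dots,\xi_J)$ of paths, with durations $T_0,\dots,T_J$. Its jumps are the pairs $(\xi_j(T_j),\xi_{j+1}(0))$. Its first and last values are $\xi\ini$ and $\xi\fin$, its flow time is $\tau(\xi)=\sum_jT_j$, and $\len(\xi)=J+\tau(\xi)$. A \define{signal} is an arc in $\R^p$.
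\end{defn}

The distance between arcs with the same $J$ is the largest of the differences of durations and the uniform distances between corresponding paths, truncated at $1$. Arcs with different $J$ are at distance $1$. The paths in a Polish space form a Polish space, and so do the arcs.

\begin{defn}
A \define{system} $H=(X,F,G,h)$ consists of a nonempty compact set $X\subseteq\R^n$, a compact set $F\subseteq X\times\R^n$ whose sections $F(x)$ are convex, a compact set $G\subseteq X\times X$, and a Lipschitz map $h\maps\R^n\to\R^p$. A \define{flow path} is an absolutely continuous path in $X$ with $(x,\dot x)\in F$ almost everywhere. An \define{execution} is an arc of flow paths whose jumps lie in $G$. The \define{behavior} $\B(H)$ is the set of signals $h\circ x$, where $x$ is an execution.
\end{defn}

The dimension $n$ is arbitrary. The relation $G$ records both guards and resets, and a discrete mode can be stored as a coordinate. For stability of a compact set $z^*$ one takes $p=1$ and $h=\dist(\cdot,z^*)$. The next lemma is standard \cite{GST}. A superscript $\delta$ denotes the open $\delta$-neighborhood of a set.

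\begin{lem}\label{lem:compact}
Let $\delta_l\to0$, and let $x^l$ be executions for the data $(X^{\delta_l},F^{\delta_l},G^{\delta_l})$ with $\len(x^l)$ bounded. Then a subsequence converges to an execution of $H$. In particular, $\B(H)$ is closed, and the flow paths of duration at most $1$ form a compact set.
\end{lem}
\begin{proof}
The paths are uniformly bounded and uniformly Lipschitz, so a subsequence converges. The limit lies in $X$ and has its jumps in $G$. Let $x$ be one of its paths, differentiable at an interior time $t$, and let $\varepsilon>0$. Since $F$ is compact, $F(x(t))$ is nonempty, and for large $l$ the approximating velocities lie within $\varepsilon$ of it almost everywhere on a fixed neighborhood of $t$. By convexity so do the difference quotients, and hence so does $\dot x(t)$.
\end{proof}

\subsect{Target Systems}
We allow a very large class of targets, so that the negative results do not depend on a particular format of Lyapunov inequality.

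\begin{defn}
A \define{target} $\sigma=(R,\eta,\sigma_c,\sigma_d)$ consists of a Polish space $R$, a continuous map $\eta\maps R\to\R^p$, a $G_\delta$ set $\sigma_c$ of paths in $R$, and a $G_\delta$ set $\sigma_d\subseteq R\times R$. We require $\sigma_c$ to be closed under concatenation and under restriction to subintervals, shifted to start at $0$. A \define{morphism} $V\maps H\to\sigma$ is a continuous map $V\maps X\to R$ with $\eta\circ V=h$ that sends flow paths into $\sigma_c$ and $G$ into $\sigma_d$.
\end{defn}

\begin{example}\label{ex:measurement}
A measurement object of \cite{MA} gives a target by passing to sub-solutions. For the Zeno measurement object, with constants $c>0$ and $\lambda\in(0,1)$, a state is $(y,r,a)\in\R_{\ge0}^3$ and $\eta=y$. Along the paths in $\sigma_c$, the functions $r+ct$ and $a$ are nonincreasing. The relation $\sigma_d$ is given by $r=0$, $r^+\le a$, $a^+\le\lambda a$.

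Positive definiteness can be included in the target. Class $\K$ functions form a Polish space under locally uniform convergence. Adjoin two of them as coordinates that stay constant in flows and jumps, and impose, say, $\underline\alpha(y)\le r+a\le\overline\alpha(y)$. A morphism may let these coordinates vary over $X$. This changes nothing, because the minimum and maximum of a compact family of class $\K$ functions are of class $\K$.
\end{example}

The charts of \cite{MA} may have a discontinuous discrete component. We require all components to be continuous, as they are in the Zeno stability theorem of that paper.

\subsect{Stability Notions}
A stability notion should survive the removal of executions. We take this as the definition.

\begin{defn}
A \define{notion} is a class $\PP$ of systems such that $H\in\PP$ and $\B(H')\subseteq\B(H)$ imply $H'\in\PP$. A target $\sigma$ \define{represents} $\PP$ if $\PP$ is exactly the class of systems that have a morphism into $\sigma$. A notion is \define{uniform} if there are closed sets of signals $\E_\beta$, increasing in $\beta\in\N^\N$, with
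\[
H\in\PP\iff \B(H)\subseteq\E_\beta\text{ for some }\beta.
\]
\end{defn}

\begin{example}\label{ex:uniform}
\define{Lyapunov stability} is the uniform notion for which $\E_\beta$ consists of the signals satisfying, for all $k$,
\begin{equation}\label{eq:LS}
|\xi\ini|<1/\beta(k)\implies|\xi\fin|\le1/k.
\end{equation}
\define{Asymptotic stability}, uniformly on $X$, adds
\begin{equation}\label{eq:AS}
\len(\xi)>\beta(k)\implies|\xi\fin|\le1/k.
\end{equation}
Exponential stability is given by the estimate $|\xi\fin|\le\beta(1)e^{-\len(\xi)/\beta(1)}|\xi\ini|$.
\end{example}

\begin{rmk}
The estimates could equally be indexed by $\alpha\in\K$, since there are increasing maps with cofinal range in both directions. One sends $\alpha$ to $k\mapsto\min\{m:\alpha(1/m)\le1/k\}$. The other sends $\beta$ to the function
\[
s\mapsto\sum_k\Big(\frac{\beta(1)}{2^{k}}\min\{1,\beta(k)s\}+\beta(k)(s-k+1)_+\Big).
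\]
\end{rmk}

\section{Converse Lyapunov Theory}

We now show that the represented notions are the uniform ones. Two results prepare the proof. The first recovers the behavior of a system from linear Lyapunov inequalities. The second replaces a compact part of any target by a finite-dimensional system.

\subsect{Linear Comparison Systems}
The following inequalities combine vector Lyapunov functions \cite{Bellman, Sogokon} with supply rates \cite{Willems}.

\begin{defn}
A \define{linear comparison system} $b$ of dimension $d$ consists of a $d\times d$ matrix $A$ with nonnegative off-diagonal entries, a $d\times d$ matrix $B$ with nonnegative entries, a vector $\ell\in\R^d$, and polynomial maps $s,s',u\maps\R^p\to\R^d$. A \define{Lyapunov function} from $H$ to $b$ is a $C^1$ map $V\maps\R^n\to\R^d$ with
\begin{equation}\label{eq:vector}
\begin{aligned}
\ell\le V(x)&\le u(h(x)), && x\in X,\\
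DV(x)f&\le AV(x)+s(h(x)), && (x,f)\in F,\\
V(x')&\le BV(x)+s'(h(x')), && (x,x')\in G.
\end{aligned}
\end{equation}
The \define{response} of $b$ to a signal $\xi$ starts at $u(\xi\ini)$, follows $\dot r=Ar+s(\xi_j(t))$ on the $j$th path, and then jumps to $Br+s'(\xi_{j+1}(0))$ if $j<J$. We say that $b$ \define{refutes} $\xi$ if the last value of the response violates $r\ge\ell$.
\end{defn}

A \define{sub-solution} of $b$ is an arc $(y,r)$ in $\R^p\times\R^d$ with $\ell\le r\le u(y)$, with $r^+\le Br+s'(y^+)$ at jumps, and with $r(t)-\int_0^t(Ar+s(y))$ nonincreasing on each path. If $V$ satisfies \eqref{eq:vector}, then $(h,V)$ sends executions to sub-solutions.

We recall the comparison principle. Suppose that $e$ is continuous, $e(0)\ge0$, and $g(t)=e(t)-\int_0^tAe$ is nondecreasing. Since $\exp(tA)$ has nonnegative entries,
\begin{equation}\label{eq:comparison}
e(t)=\exp(tA)e(0)+\int_0^t\exp((t-\theta)A)\,dg(\theta)\ge0.
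\end{equation}
As $B\ge0$, a sub-solution stays below the response to its output. So $b$ never refutes the output of a sub-solution.

The linear comparison systems form a Polish space, namely the disjoint union over dimensions and degree bounds of closed sets of coefficients. The last value of the response is continuous in $(b,\xi)$, so refutation is an open condition on $(b,\xi)$.

\begin{thm}[Linear Separation]\label{thm:separation}
Let $H$ be a system and $\mathcal N$ a compact set of signals disjoint from $\B(H)$. Then $H$ has a polynomial Lyapunov function to a linear comparison system that refutes every signal in $\mathcal N$.
\end{thm}
\begin{proof}
If $\mathcal N$ is empty, take $d=1$ and all data zero. Otherwise it suffices to refute one signal $\xi\notin\B(H)$, because refutation is open and a finite product of comparison systems refutes whatever a factor refutes. We first build time-varying barrier functions by smoothing a perturbed reachable set, a familiar device in converse theorems (compare \cite{Ratschan}). We then remove the time variable by upwind differencing.

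\textit{Perturbed executions.} For $\delta\in(0,1)$ and $0\le j\le J$, a chain of order $j$ is a list of polygonal maps $z_i\maps[a_i,a_i']\to X^\delta$, where $0\le i\le j$ and $a_i\le a_i'$, such that:
\begin{itemize}
\item $|a_i|<\delta$, and $|h(z_i(t))-\xi_i(t)|<\delta$ on $[a_i,a_i']$;
\item $(z_i(t),f)\in F^\delta$ on each closed segment of velocity $f$;
\item for $i<j$, we have $|a_i'-T_i|<\delta$ and $(z_i(a_i'),z_{i+1}(a_{i+1}))\in G^\delta$.
\end{itemize}
Let $O_j\subseteq\R\times\R^n$ be the set of end points $(a_j',z_j(a_j'))$. It is open, since a small translate of a chain in time and space is a chain. Fix $\delta$ so small that $O_J$ has no point with $|t-T_J|<\delta$. This is possible, since otherwise Lemma~\ref{lem:compact} would give an execution with output $\xi$.

\textit{Smoothing.} Choose $\varepsilon\in(0,\delta/2)$ such that, whenever
\begin{equation}\label{eq:track}
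|h(x)-\xi_j(t)|\le\varepsilon
\end{equation}
and $|(\theta,w)|\le\varepsilon$, we have $|h(x+w)-\xi_j(t+\theta)|<\delta$. Let $\rho$ be a smooth probability density supported in $|(\theta,w)|\le\varepsilon$. Let $U_j(t,x)$ be the $\rho$-measure of the set of $(\theta,w)$ with $(t+\theta,x+w)\notin O_j$. Then $0\le U_j\le1$, and $U_j$ is smooth with bounded derivatives. By the choice of $\delta$,
\begin{equation}\label{eq:end}
U_J(t,x)=1\quad\text{if }|t-T_J|\le\varepsilon.
\end{equation}

Take $M$ such that $M\varepsilon^2$ is at least $1$ and bounds $|\partial_tU_j|+|D_xU_j\,f|$ for all $j$, $t$ and $(x,f)\in F$. Put $P_j(t,y)=M|y-\xi_j(t)|^2$. We claim that, on $X$, $F$ and $G$ respectively,
\begin{align}
U_0(t,x)&\le P_0(t,h(x))+Mt^2,\label{eq:U1}\\
\partial_tU_j+D_xU_j\,f&\le P_j(t,h(x)),\label{eq:U2}\\
U_j(t,x')&\le U_{j-1}(t',x)+P_j(t,h(x'))+Mt^2,\label{eq:U3}
\end{align}
where in \eqref{eq:U3} $j\ge1$ and $|t'-T_{j-1}|\le\varepsilon$.

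By the choice of $M$ we may assume \eqref{eq:track}, with $x'$ for $x$ in \eqref{eq:U3}. In \eqref{eq:U1} and \eqref{eq:U3} we may also assume $|t|\le\varepsilon$. For \eqref{eq:U1}, each $(t+\theta,x+w)$ is then a one-point chain, so $U_0(t,x)=0$. For \eqref{eq:U2}, any chain ending at $(t+\theta,x+w)$ can be prolonged with velocity $f$ for a short time independent of $(\theta,w)$. Hence $U_j(t+\nu,x+\nu f)\le U_j(t,x)$ for small $\nu>0$. For \eqref{eq:U3}, any chain of order $j-1$ ending at $(t'+\theta,x+w)$ can be prolonged by a jump to $(t+\theta,x'+w)$. Hence $U_j(t,x')\le U_{j-1}(t',x)$. This proves the claim.

\textit{Removing time.} Choose $\kappa>0$ with $3\kappa\sum_j(1+T_j)<1/2$. Each $\xi_j$ is bounded and uniformly continuous, so there is $M'\ge M$ with
\begin{equation}\label{eq:modulus}
P_j(t',\xi_j(t))\le\kappa+M'(t'-t)^2\quad\text{for all }j,t,t'.
\end{equation}
Take an integer $\Lambda\ge\max_jT_j$, and then an integer $N\ge1/\varepsilon$ such that $\kappa N$ bounds $M'(2+\Lambda)$ and all $|\partial_t^2U_j|$. Put $t_i=i/N$ for $-N\le i\le\Lambda N$, and choose $i_j$ with $|t_{i_j}-T_j|\le1/N$.

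Define $b$, with coordinates $r_{j,i}$, by
\begin{align*}
\dot r_{j,i}&=N(r_{j,i-1}-r_{j,i})+P_j(t_i,y)+\kappa\quad(i>-N),\\
\dot r_{j,-N}&=M+\kappa,\\
r_{j,i}^+&=r_{j-1,i_{j-1}}+P_j(t_i,y^+)+Mt_i^2+\kappa,
\end{align*}
where the first term of the last line is omitted for $j=0$. Let $u_{0,i}(y)=P_0(t_i,y)+Mt_i^2+\kappa$, and $u_{j,i}=2$ for $j\ge1$. Let $\ell_{J,i_J}=1/2$, and let the other entries of $\ell$ be $-1$.

By Taylor's formula, $N(U_j(t_{i-1},x)-U_j(t_i,x))$ is within $\kappa/2$ of $-\partial_tU_j(t_i,x)$. Together with \eqref{eq:end}--\eqref{eq:U3} and $|D_xU_j\,f|\le M$, this shows that $V_{j,i}=U_j(t_i,\cdot)$ satisfies every inequality in \eqref{eq:vector} strictly. Since $X$, $F$ and $G$ are compact, so does a polynomial that is sufficiently $C^1$-close to $V$ on a ball containing $X$.

\textit{Refutation.} Let $r$ be the response to $\xi$. Put $c_0=0$, and let $c_{j+1}$ be the value of $r_{j,i_j}$ at the end of the $j$th path. On that path, compare $r_{j,i}$ with
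\[
w_i(t)=c_j+2\kappa+3\kappa t+M'(2+t)q_i(t),
\]
where $q_i(t)=(t_i-t)^2$. By \eqref{eq:modulus}, $r_{j,i}(0)\le w_i(0)$. For $i>-N$ we have $\dot q_i=N(q_{i-1}-q_i)-1/N$, so
\begin{align*}
\dot w_i&=N(w_{i-1}-w_i)+3\kappa+M'q_i-M'(2+t)/N\\
&\ge N(w_{i-1}-w_i)+P_j(t_i,\xi_j(t))+\kappa.
\end{align*}
Also $q_{-N}=(1+t)^2$ gives $\dot w_{-N}\ge M+\kappa$. By \eqref{eq:comparison}, $r_{j,i}\le w_i$ on $[0,T_j]$. Since $q_{i_j}(T_j)\le N^{-2}$, we get $c_{j+1}\le c_j+3\kappa(1+T_j)$. Thus $c_{J+1}<1/2=\ell_{J,i_J}$, and $b$ refutes $\xi$.
\end{proof}

\begin{construction}
Let $Z$ be a Polish space, and for each $k\in\N$ let $b_k(z)$ be a linear comparison system depending continuously on $z\in Z$. The associated \define{linear target} has states $(z,y,r_1,r_2,\dots)$, where each $(y,r_k)$ obeys the bounds of $b_k(z)$, and output $y$. Its paths and jumps are those that keep $z$ constant and make each $(y,r_k)$ a sub-solution of $b_k(z)$. These conditions are closed, so this is a target. A \define{polynomial morphism} into it is a map $(z,h,V_1,V_2,\dots)$, where $z$ is constant and each $V_k$ is a polynomial Lyapunov function to $b_k(z)$.
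\end{construction}

\subsect{Covering a Target}
Let $K\subseteq\sigma_c$ be a set of paths of duration at most $1$, and let $L\subseteq\sigma_d$. An arc in $R$ is \define{built from} $(K,L)$ if its jumps lie in $L$ and all restrictions of its paths to intervals of length at most $1$ lie in $K$.

\begin{lem}\label{lem:cover}
Suppose that $K\ne\emptyset$ and $L$ are compact, and that the paths in $K$ have $m$-Lipschitz outputs. Then there is a system $H^*$ in $\R^{p+4}$ with a morphism into $\sigma$, such that $\B(H^*)$ contains the output of every arc built from $(K,L)$.
\end{lem}
\begin{proof}
Let $\chi$ map $C$ continuously onto the compact set of points visited by paths in $K$. The triples $(v,\gamma,v')\in C\times K\times C$ such that $\gamma$ runs from $\chi(v)$ to $\chi(v')$ form a compact set. Parametrize it continuously as $(v_c,\gamma_c,v_c')$, $c\in C$, and let $T_c$ be the duration of $\gamma_c$. For $0\le t\le T_c$ put
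\[
\iota(c,t)=\big(e^{2\pi\mathrm it},\,(1-t)v_c+tv_c',\,t(1-t)c,\,\eta(\gamma_c(t))\big).
\]
Let $X^*\subseteq\mathbb C\times\R^{2}\times\R^p$ be the image of $\iota$, and let $h^*$ be the projection to $\R^p$.

Set $V(\iota(c,t))=\gamma_c(t)$. This is well defined. If $0<t<1$, the point $\iota(c,t)$ determines $(c,t)$. If $t\in\{0,1\}$, then $\gamma_c(t)$ is the image under $\chi$ of its second entry. Since $\iota$ is a quotient map of compact spaces, $V$ is continuous.

At a point with first entry $\zeta$, let $F^*$ allow the velocities $(2\pi\mathrm i\zeta,g)$ with $|g|\le m+2$. Let $G^*=(V\times V)^{-1}(L)$. Along a flow path, $\zeta$ makes one turn per unit time. On an interval where $\zeta\ne1$, the parameter $c$ varies continuously in $C$ and is therefore constant. So $V$ sends each flow path to a finite concatenation of restrictions of paths in $K$, and $V$ is a morphism.

Given an arc built from $(K,L)$, cut each of its paths into pieces of duration $1$ and a last piece of duration at most $1$. Choose a $\chi$-preimage of each end point and cut point. Each piece then lifts to some $\iota(c,\cdot)$, and consecutive lifts match. The jumps of the lifted arc lie in $G^*$, so it is an execution with the given output.
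\end{proof}

\subsect{The Representation Theorem}
We can now prove the main result. The bounding argument in its last step is a standard device for families indexed by $\N^\N$ \cite{CO}.

\begin{thm}[Representation]\label{thm:main}
For a notion $\PP$, the following are equivalent.
\begin{enumerate}
\item Some target represents $\PP$.
\item $\PP$ is uniform.
\item A linear target represents $\PP$, and every system in $\PP$ has a polynomial morphism into it.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly 3) implies 1).

\textit{From 1) to 2).} Every Polish space has an increasing family of compact subsets, indexed by $\N^\N$, such that each compact subset lies in one of them. Indeed, take a complete metric, a dense sequence $(a_i)$, and the sets $\bigcap_k\bigcup_{i\le\beta(k)}\overline B(a_i,2^{-k})$.

Let $\sigma$ represent $\PP$. Take such families $K_\beta$ for the paths in $\sigma_c$ of duration at most $1$, and $L_\beta$ for $\sigma_d$. Keep in $K_\beta$ only the paths with $\beta(1)$-Lipschitz output. Let $\E_\beta$ be the closure of the set of outputs of arcs built from $(K_\beta,L_\beta)$.

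If $H\in\PP$, it has a morphism $V$ into $\sigma$. The images of $G$ and of the flow paths of duration at most $1$ are compact, and the latter have uniformly Lipschitz outputs. So they lie in $L_\beta$ and $K_\beta$ for some $\beta$, and $\B(H)\subseteq\E_\beta$.

Conversely, let $\B(H)\subseteq\E_\beta$. Then $K_\beta\ne\emptyset$, and Lemma~\ref{lem:cover} gives a system $H^*$ with a morphism into $\sigma$. Thus $H^*\in\PP$. Its behavior is closed, so it contains $\E_\beta$. Since $\PP$ is a notion, $H\in\PP$.

\textit{From 2) to 3).} Let $\mathcal Y_k$ be the compact set of signals with $\len(\xi)\le k$ whose paths are $k$-Lipschitz and bounded by $k$. Each signal of each system lies in $\mathcal Y_k$ for all large $k$. For $w\in\N^k$, define the compact set
\[
\mathcal N_w=\Big\{\xi\in\mathcal Y_k:\dist\Big(\xi,\bigcup_{\gamma|k=w}\E_\gamma\Big)\ge1/k\Big\},
\]
where the distance to $\emptyset$ is infinite. Let $Z$ be the set of sequences $(\beta,b_1,b_2,\dots)$ such that, for every $k$, the linear comparison system $b_k$ refutes all of $\mathcal N_{\beta|k}$. For each $k$ this is an open condition, so $Z$ is Polish. Let $\sigma$ be the associated linear target.

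If $\B(H)\subseteq\E_\beta$, then each $\mathcal N_{\beta|k}$ is disjoint from $\B(H)$. Applying Thm.~\ref{thm:separation} for each $k$ gives a polynomial morphism $H\to\sigma$.

Now let $H$ have any morphism into $\sigma$. Its $\beta$-component is constant along executions. It is also bounded by some $\bar\beta\in\N^\N$, because $X$ is compact. Let $(\xi^l)$ be a dense sequence in $\B(H)$, and let $\beta^l\le\bar\beta$ be the value of this component on an execution with output $\xi^l$. The systems $b_k$ attached to that execution do not refute $\xi^l$, so $\xi^l\notin\mathcal N_{\beta^l|k}$ for all $k$. Hence, for each $k\ge l$ with $\xi^l\in\mathcal Y_k$, there is $\gamma^{l,k}$ with
\[
\gamma^{l,k}|k=\beta^l|k,\qquad\dist(\xi^l,\E_{\gamma^{l,k}})<1/k.
\]
For each $i$, we have $\gamma^{l,k}(i)\le\bar\beta(i)$ except for the finitely many pairs with $l\le k<i$. So one $\gamma^*\in\N^\N$ bounds all the $\gamma^{l,k}$. The closed set $\E_{\gamma^*}$ contains every $\xi^l$, and therefore contains $\B(H)$. Thus $H\in\PP$.
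\end{proof}

\subsect{Other Kinds of Certificate}
One might hope to go further with certificates that are not morphisms. For properties of individual executions, nothing is gained.

A \define{trace} of $H$ is a sequence of signals in $\B(H)$, each an initial part of the next. By Lemma~\ref{lem:compact} and a diagonal argument, it is the output of a sequence of executions related in the same way. Traces thus describe executions of possibly infinite length. For any set $W$ of sequences of signals, the systems whose traces all lie in $W$ form a notion $\PP_W$.

Let $\Sys_{n,m}$ be the set of systems in $\R^n$ with $m$-Lipschitz $h$. Give it the topology of Hausdorff convergence of $X,F,G$, with $\emptyset$ isolated, and locally uniform convergence of $h$. It is Polish, because convexity of the sections is a $G_\delta$ condition. Indeed, for each $k$ it is a closed condition that two points of one section have a midpoint at distance at least $1/k$ from $F$. By Lemma~\ref{lem:compact}, the relation $\xi\in\B(H)$ is closed in $(\xi,H)$.

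\begin{defn}
A \define{Borel criterion} for $\PP$ consists, for all $n$ and $m$, of a Polish space $\mathcal C$ of certificates and a Borel subset of $\Sys_{n,m}\times\mathcal C$ whose projection is $\PP\cap\Sys_{n,m}$.
\end{defn}

This includes every characterization that asks for countably many continuous or smooth functions satisfying continuous pointwise inequalities on $X$, $F$ and $G$. The next result is in the spirit of the theorem that analytic $\sigma$-ideals of compact sets are $G_\delta$ \cite{KLW}.

\begin{thm}[Automatic Uniformity]\label{thm:borel}
Let $\PP=\mathbf U\cap\PP_W$, where $W$ is arbitrary and $\mathbf U$ is a uniform notion, possibly the class of all systems. Then $\PP$ has a Borel criterion if and only if a linear target represents it.
\end{thm}
\begin{proof}
If $\PP$ is represented, the polynomial morphisms of Thm.~\ref{thm:main} serve as certificates, since \eqref{eq:vector} is a closed condition on $H$, $b$ and the coefficients of $V$.

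Conversely, a Borel criterion makes each nonempty set $\PP\cap\Sys_{n,m}$ the image of a continuous map $g_{n,m}$ on $\N^\N$. Let $\mathcal Q_\beta$ be the disjoint union of the compact sets $g_{n,m}(\{\gamma:\gamma\le\beta\})$ with $n,m\le\beta(1)$. Let the sets $\E_\beta'$ define $\mathbf U$, and put
\[
\E_\beta=\E'_\beta\cap\bigcup_{H\in\mathcal Q_\beta}\B(H).
\]
These sets are closed and increasing, and the behavior of each system in $\PP$ lies in one of them.

Suppose $\B(H')\subseteq\E_\beta$. Then $H'\in\mathbf U$. If $(\xi^l)$ is a trace of $H'$, the sets $\{H\in\mathcal Q_\beta:\xi^l\in\B(H)\}$ are nonempty, compact and decreasing. So $(\xi^l)$ is a trace of a single member of $\PP$, and it lies in $W$. Thus $H'\in\PP$. Hence $\PP$ is uniform, and Thm.~\ref{thm:main} applies.
\end{proof}

\section{The Dimension of the Target}

This section shows that the target in Thm.~\ref{thm:main} cannot always be finite-dimensional. From now on $p=1$. One smooth function suffices for asymptotic stability of a compact set \cite{CTG}. It is classical that Lyapunov stability need not yield one continuous nonincreasing Lyapunov function \cite{AS}. For hybrid systems, we show that no fixed number of continuous functions suffices, whatever target they map to. The reason is that a target can switch between two executions wherever the morphism takes the same value on both.

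\begin{lem}\label{lem:splice}
Let $V\maps H\to\sigma$ be a morphism, let $\mu>1$, and let $x_0,x_1,\ldots\in X$ satisfy $h(x_k)=\mu^{-k}$. Suppose that for each $k\ge1$ there are flow paths from $x_k$ to a point $v_k$ and from a point $v_k'$ to a point $g_k$, with $V(v_k)=V(v_k')$ and $(g_k,x_{k-1})\in G$. Then some system that is not Lyapunov stable has a morphism into $\sigma$.
\end{lem}
\begin{proof}
Let $K$ consist of the paths of duration at most $1$ that are concatenations of the $V$-images of two flow paths. It is a compact subset of $\sigma_c$ with uniformly Lipschitz outputs. Let $L=(V\times V)(G)$. For every $k$, the hypothesis gives an arc built from $(K,L)$ that runs from $V(x_k)$ to $V(x_0)$. The system of Lemma~\ref{lem:cover} therefore has signals running from $\mu^{-k}$ to $1$ for every $k$.
\end{proof}

\begin{thm}[No Reduction of Dimension]\label{thm:dimension}
Let $n\ge2$ and $\mu>1$. There is a system $H$ on the closed unit ball of $\R^n$, with set-valued flow and reset and with $h(x)=|x|$, such that:
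\begin{enumerate}
\item every signal of $H$ satisfies $|\xi\fin|\le\mu|\xi\ini|$;
\item if $V\maps H\to\sigma$ is a morphism and the image of each sphere $|x|=r$ embeds in $\R^{n-1}$, then some system that is not Lyapunov stable has a morphism into $\sigma$.
\end{enumerate}
\end{thm}

Part 2) applies whenever $V$ consists of the norm, $n-1$ continuous real functions, and constant parameters such as class $\K$ bounds. The number $n-1$ is sharp, since the $n$ coordinates map $H$ into the target $H$ itself.

\begin{proof}
Let $F(0)=\{0\}$. For $x\ne0$, let $F(x)$ consist of the vectors
\[
Ex-\frac{\langle Ex,x\rangle}{|x|^2}\,x,
\]
where $E$ is strictly lower triangular with operator norm at most $1$. Let $G$ consist of the pairs $(-re_i,\mu re_{i'})$, where $0\le r\le1/\mu$ and $e_i,e_{i'}$ are any standard basis vectors. These data define a system. Call $x\ne0$ positive or negative according to the sign of its first nonzero coordinate.

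\textit{Part 1.} Flow preserves $|x|$ and satisfies $|\dot x_i|\le|x_1|+\dots+|x_i|$. By Gronwall's inequality, it neither enters nor leaves a subspace $x_1=\dots=x_i=0$. So it preserves positivity. A jump away from the origin starts at a negative point and ends at a positive one. Thus an execution either stays at the origin or jumps at most once.

\textit{Part 2.} Let $r=\mu^{-k}$ with $k\ge0$. The Borsuk--Ulam theorem says that a continuous map $S^{n-1}\to\R^{n-1}$ identifies two antipodal points. So there is a positive $v$ with $|v|=r$ and $V(v)=V(-v)$. Let $i$ be the index of its first nonzero coordinate, let $w=v/\langle v,e_i\rangle-e_i$, and let $T>|w|$.

The matrix $E=we_i^\top/T$ is admissible, and $z(t)=e_i+tw/T$ solves $\dot z=Ez$. Hence $x(t)=rz(t)/|z(t)|$, for $0\le t\le T$, is a flow path from $re_i$ to $v$. Using $-E$, we see that $-x(T-t)$ is a flow path from $-v$ to $-re_i$. Apply Lemma~\ref{lem:splice} with $x_k=re_i$, $v_k=v$, $v_k'=-v$ and $g_k=-re_i$.
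\end{proof}

\begin{cor}
Let $\PP$ be a notion that implies Lyapunov stability and is implied, for some $\mu>1$, by the estimate $|\xi\fin|\le\mu|\xi\ini|$. Then no target of finite covering dimension represents $\PP$. In particular, Lyapunov stability has a target, but no finite-dimensional one.
\end{cor}
\begin{proof}
A separable metric space of dimension $d$ embeds in $\R^{2d+1}$ \cite{HW}. Take $n=2d+2$ in Thm.~\ref{thm:dimension}.
\end{proof}

For differentiable Lyapunov functions, the obstruction does not need set-valued data.

\begin{prop}
For $m\ge3$ there is a Lyapunov stable system in $\mathbb C^m$, with one linear vector field, one linear reset, and $h=\|\cdot\|_\infty$, that has the following property. If $V\maps\mathbb C^m\to\R^{m-2}$ is $C^1$ and $(h,V)$ is a morphism into $\sigma$, then some system that is not Lyapunov stable has a morphism into $\sigma$.
\end{prop}
\begin{proof}
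On the closed unit polydisc take $\dot z_j=\mathrm i\omega_jz_j$, where $\omega_1=1$ and the $\omega_j$ are rationally independent. The guard consists of the points with $z_1\in[0,1/2]$ and $z_j\in\R$ for some $j\ge2$. Let $\mathbb T_r$ be the torus $|z_1|=\dots=|z_m|=r$. In $\mathbb T_1$, the orbits on which $z_1$ and another coordinate are ever real at the same time form a null set. Choose $e\in\mathbb T_1$ outside it, and let the reset be $z\mapsto2z_1e$. After one jump, an execution is at the origin or never meets the guard again. So $|\xi\fin|\le2|\xi\ini|$.

Let $r=2^{-k}$ with $k\ge1$. The forward orbit of $re$ is dense in $\mathbb T_r$, so it contains a point $v$ of the open set where $V|_{\mathbb T_r}$ has its largest rank. By the constant rank theorem, the fiber of $V|_{\mathbb T_r}$ near $v$ is a connected manifold of dimension at least $2$.

In local angles $\theta_j$, the functions $I_j=\theta_j-\omega_j\theta_1$, $j\ge2$, have one-dimensional common level sets. So some $I_j$ takes a nondegenerate interval of values on this fiber. Flowing for time $2\pi l-\theta_1$ brings $z_1$ to $r$ and the angle of $z_j$ to $I_j+2\pi l\omega_j$. Since $\omega_j$ is irrational, this angle is a multiple of $2\pi$ for some point $v'$ of the fiber and some large integer $l$. Thus $v'$ flows to the guard and is reset to $2re$. Apply Lemma~\ref{lem:splice} with $\mu=2$ and $x_k=2^{-k}e$.
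\end{proof}

\section{Zeno Stability}

We finish by applying the theory to Zeno behavior. The Zeno measurement object of \cite{MA} bounds the total flow time of an execution by a geometric series. We consider three ways to ask for finite flow time without a geometric rate. The first is modeled on \cite{GT}.

\begin{defn}
An asymptotically stable system is
\begin{enumerate}
\item \define{uniformly Zeno stable} if $\tau(\xi)$ is bounded on its behavior and tends to $0$ as $\xi\ini\to0$;
\item \define{Zeno stable} if $\tau$ is bounded along each trace;
\item \define{summably Zeno stable} if there is a summable sequence $(\delta_j)_{j\ge0}$ such that $T_j\le\delta_j$ for all its signals and all $j\le J$.
\end{enumerate}
\end{defn}

All three are notions. We test them on a timer that reads its durations from a prescribed set of sequences.

\begin{construction}\label{con:timer}
Let $Q=\prod_{j\in\N}[0,1/j]$, and let $S\subseteq Q$ be nonempty and compact. Choose a continuous surjection $c\mapsto s^c$ from $C$ onto $S$. The system $H_S$ in $\R^3$ has as states the origin and the points $(r,1/j,c/j)$ with $j\in\N$, $c\in C$ and $0\le r\le s^c_j$. Its vector field is $(-1,0,0)$. Its reset fixes the origin and sends
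\[
\Big(0,\frac1j,\frac cj\Big)\mapsto\Big(s^c_{j+1},\frac1{j+1},\frac c{j+1}\Big).
\]
Its output is the maximum norm, which equals the second coordinate. The origin is a Zeno equilibrium in the sense of \cite{LA}: the reset fixes it and the vector field does not vanish there. The output never increases and each duration is at most $1$, so \eqref{eq:LS} and \eqref{eq:AS} hold with $\beta(k)=2k$.
\end{construction}

We use a theorem of Christensen \cite[Thm.~3.3]{Christensen}: a separable metrizable space is Polish if it has an increasing family of compact subsets, indexed by $\N^\N$, such that every compact subset lies in one of them. Part 3) below adapts the known fact that $\ell^1$ is not Tukey reducible to $\N^\N$ \cite{Fremlin}.

\begin{thm}[Targets for Zeno Stability]\label{thm:zeno}
\leavevmode
\begin{enumerate}
\item Uniform Zeno stability is represented by a linear target.
\item Zeno stability has no target and no Borel criterion.
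\item Summable Zeno stability has a Borel criterion but no target.
\end{enumerate}
\end{thm}
\begin{proof}
\textit{Part 1.} Add to \eqref{eq:LS} and \eqref{eq:AS} the closed conditions that $\tau(\xi)\le\beta(1)$, and that $|\xi\ini|<1/\beta(k)$ implies $\tau(\xi)\le1/k$. This shows that the notion is uniform, and Thm.~\ref{thm:main} applies.

\textit{Reduction to sequences.} The behavior of $H_S$ is the union of those of $H_{\{s\}}$ over $s\in S$. A signal of $H_{\{s\}}$ either vanishes and has no flow time, or takes constant values $1/i,\dots,1/(i+J)$ with durations $T_j\le s_{i+j}$, where equality holds for $0<j<J$. All such signals occur. So if $s^l\to s$, each signal of $H_{\{s\}}$ is a limit of signals of the $H_{\{s^l\}}$.

Suppose that a notion $\PP$ is represented, and hence defined by closed sets $\E_\beta$. Then the sets $S_\beta=\{s\in Q:\B(H_{\{s\}})\subseteq\E_\beta\}$ are compact and increasing, and
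\begin{equation}\label{eq:Sbeta}
H_S\in\PP\iff S\subseteq S_\beta\text{ for some }\beta.
\end{equation}

\textit{Part 2.} The system $H_S$ is Zeno stable if and only if $S$ lies in the set $D\subseteq Q$ of summable sequences. If Zeno stability had a target, then by \eqref{eq:Sbeta} every $S_\beta$ would lie in $D$, and every compact subset of $D$ would lie in some $S_\beta$. By Christensen's theorem, the dense set $D$ would be $G_\delta$ in $Q$. But $D$ is the union of the closed nowhere dense sets $\{s:\sum_js_j\le k\}$. This contradicts the Baire category theorem. By Thm.~\ref{thm:borel}, with $\mathbf U$ asymptotic stability, there is no Borel criterion either.

\textit{Part 3.} Use as certificates the pairs $(\beta,\delta)\in\N^\N\times\ell^1$. Violation of \eqref{eq:LS}, \eqref{eq:AS} or $T_j\le\delta_j$ is an open condition on $(\beta,\delta,\xi)$. The relation $\xi\in\B(H)$ is closed, and $\xi$ ranges over the countable union of the compact sets $\mathcal Y_k$. So the triples $(H,\beta,\delta)$ for which the certificate fails form an $F_\sigma$ set, and we have a Borel criterion.

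Suppose that there were a target, so that \eqref{eq:Sbeta} holds. Let $I_k=\{2^k,\dots,2^{k+1}-1\}$ and $\Omega=\prod_{k\in\N}I_k$. For $\omega\in\Omega$ define
\[
s(\omega)_j=\sum_{k\,:\,j\le2^{\omega_k}}2^{-k-\omega_k}.
\]
This sequence is nonincreasing and has sum $1$. So it lies in $Q$, and $H_{\{s(\omega)\}}$ is summably Zeno stable with $\delta_j=s(\omega)_{j+1}$.

For a finite sequence $w$, let $\Omega_w$ be the set of $\omega$ such that $s(\omega)\in S_\gamma$ for some $\gamma$ extending $w$. For the empty sequence this is all of $\Omega$, and each $\Omega_w$ is the union of the sets attached to the one-step extensions of $w$. By the Baire category theorem we can choose $\beta$ recursively so that no $\Omega_{\beta|l}$ is meager.

Each $\Omega_{\beta|l}$ is then dense in some cylinder. So there are $k_1<k_2<\cdots$ such that the coordinate $\omega_{k_l}$ takes every value in $I_{k_l}$ on $\Omega_{\beta|l}$. For each $l$ and each value, choose such an $\omega$ and a corresponding $\gamma$ extending $\beta|l$. In any given entry, only finitely many of these $\gamma$ differ from $\beta$. Hence one $\gamma^*$ bounds them all, and $S_{\gamma^*}$ contains all the chosen $s(\omega)$.

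By \eqref{eq:Sbeta}, $H_{S_{\gamma^*}}$ is summably Zeno stable. So some summable $\delta$ satisfies $\delta_{j-1}\ge s_j$ for all $s\in S_{\gamma^*}$. For $m\in I_{k_l}$ and $2^{m-1}<j\le2^m$, this gives $\delta_{j-1}\ge2^{-k_l-m}$. These ranges of $j$ are disjoint, and therefore
\[
\sum_j\delta_j\ge\sum_l\sum_{m\in I_{k_l}}2^{-k_l-1}=\sum_l\frac12=\infty,
\]
a contradiction.
\end{proof}

Part 3) also shows that the hypothesis on the form of $\PP$ in Thm.~\ref{thm:borel} cannot be dropped.

\end{document}
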